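# Learning to Broadcast via the Conditional Value at Risk: An Elementary Bound on the Optimality Gap

Claude

*Autonomous unpublished manuscript*

**Abstract**—A transmitter that uses layered division multiplexing (LDM) can choose its rates and powers from $N$ channel samples by maximizing the empirical conditional value-at-risk (CVaR) rate at level $\beta$. Karasik, Simeone, Jang, and Shamai bounded the resulting optimality gap by means of Rademacher complexity. This paper gives a short proof of their bound that invokes no result from learning theory, no concentration inequality, and no martingale. Its only probabilistic estimate compares volumes in two cubes. The proof also removes the term of order $\sqrt{\ln(N)/N}$ from the bound. A second use of the same comparison improves the factor $\beta^{-1}$ to $\beta^{-1/2}$, which is shown to be optimal.

**Index Terms**—Broadcasting, LDM, CVaR, sample complexity, order statistics.

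## I. Introduction

With layered division multiplexing (LDM), a base station (BS) superimposes several sub-messages, and each client decodes as many as its channel allows [1]. For ultra-reliable services, Karasik, Simeone, Jang, and Shamai [2] proposed to design the layers for the $\beta$-conditional value-at-risk (CVaR) rate, which is the mean rate of the weakest $\beta$-fraction of clients.

When the design is based on $N$ samples of the fading distribution, some rate is lost. The main theorem of [2], Proposition 4 therein, bounds this loss by a quantity of order $\beta^{-1}\sqrt{\ln(N)/N}$ for any number of layers. This paper proves the theorem from first principles, in a stronger form.

*Related Work:* The proof in [2] follows the approach to risk-sensitive learning of [3]. It combines a Rademacher generalization theorem, which rests on symmetrization and McDiarmid's inequality, with the contraction lemma, the convex-hull rule, and Massart's finite-class lemma.

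Another standard approach expresses the CVaR through the cumulative distribution function (CDF) and applies a confidence band for the CDF; see [4] for estimation and [5] for learning. We adopt this reduction, which moves the difficulty into the band. One textbook way to obtain a band is Hoeffding's inequality with a union bound over quantiles, at the cost of a logarithm. Another is the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality [6], whose sharp form is due to Massart [7]. Reeve [8] proved the sharp form, and a version local to an interval, using a reverse martingale, Doob's inequality, and a minimax lemma. A further simplification is reported by Le Boudec [9]. We know that work only from its abstract, and do not compare with its argument.

We derive the band directly, building on two known ideas. Splitting a boundary-crossing event according to its extreme crossing is classical. It underlies Bolshev's recursion [10, Ch. 9] and the polynomial formulas for order statistics in [11]. Moreover, the volume ratio that we use is the reciprocal of Reeve's martingale [8, Lemma 1] at a crossing. We therefore claim no new DKW inequality. Our observation is that additivity of volume, with one explicit choice of parameter, already gives the constant needed in [2].

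The role of $N\beta$ as an effective sample size is known in other CVaR learning problems; see, e.g., [12], [13].

*Main Contributions:*

- We prove the bound of [2] with its first term deleted, for every fading distribution and every number of layers. The whole proof is in Appendices A and B, and it covers the expected rate at the same time.
- As a supplement, we improve the dependence on $\beta$ from $\beta^{-1}$ to $\beta^{-1/2}$, and give a matching lower bound for a single layer.

*Organization:* Section II recalls the model. Section III defines the optimality gap and states the main result. Section IV treats the dependence on $\beta$, and Section V concludes.

*Notation:* We write $[K]=\{1,\ldots,K\}$ and $(x)^+=\max\{x,0\}$. The indicator of a condition $E$ is $\mathbf 1_E$, and $u_{[k]}$ is the $k$th smallest of $u_1,\ldots,u_N$.

## II. System Model and Problem Definition

We use the model of [2]. A BS with power $P>0$ sends $M$ layers to clients whose channel gain $\mathrm g\ge0$ has an unknown distribution, possibly with atoms. An *allocation* is a pair $\boldsymbol s,\boldsymbol\lambda\in\mathbb R_+^M$ with $\sum_m\lambda_m\le1$. It determines the decoding thresholds $t_m\triangleq s_1+\cdots+s_m$ and the interference levels $I_m\triangleq\sum_{i>m}\lambda_i$. Layer $m$ has rate

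$$
\rho_m\triangleq\log_2\left(1+\frac{t_m\lambda_mP}{1+t_mI_mP}\right)=\log_2\frac{1+t_mI_{m-1}P}{1+t_mI_mP},\tag{1}
$$

and a client with gain $g$ obtains the rate

$$
R(\boldsymbol s,\boldsymbol\lambda,g)\triangleq\sum_{m=1}^M\rho_m\mathbf 1_{g\ge t_m}.\tag{2}
$$

The BS selects an allocation from a dataset $\mathcal G=\{g_1,\ldots,g_N\}$ of independent copies of $\mathrm g$.

## III. Conditional Value at Risk

### A. CVaR Rate

For $\beta\in(0,1]$, the $\beta$-CVaR rate is given by the Rockafellar–Uryasev formula [14], [2, Eq. (21)]

$$
R_\beta(\boldsymbol s,\boldsymbol\lambda)\triangleq\max_{r\ge0}\left\{r-\beta^{-1}\,\mathbb E\left[(r-R(\boldsymbol s,\boldsymbol\lambda,\mathrm g))^+\right]\right\}.\tag{3}
$$

For $\beta=1$, this is the expected rate. Reference [2] also describes the CVaR rate as a conditional expectation. The two descriptions can differ because the rate (2) is discrete, and (3) is the quantity analyzed in the proof given there.

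### B. Empirical CVaR Maximization

The empirical rate $R^{\mathcal G}_\beta$ is defined by (3) with the expectation replaced by the average over $\mathcal G$. Let $(\boldsymbol s^*_\beta,\boldsymbol\lambda^*_\beta)$ maximize $R_\beta$, and let $(\boldsymbol s^{\mathcal G}_\beta,\boldsymbol\lambda^{\mathcal G}_\beta)$ maximize $R^{\mathcal G}_\beta$. As in [2], we assume that $\max\{\|\boldsymbol s^*_\beta\|_1,\|\boldsymbol s^{\mathcal G}_\beta\|_1\}\le S$ for a constant $S>0$. We set

$$
B\triangleq\log_2(1+SP).
$$

### C. Optimality Gap and Sample Complexity

The optimality gap is

$$
e^{\mathcal G}_\beta\triangleq R_\beta(\boldsymbol s^*_\beta,\boldsymbol\lambda^*_\beta)-R_\beta(\boldsymbol s^{\mathcal G}_\beta,\boldsymbol\lambda^{\mathcal G}_\beta).
$$

By [2, Prop. 4] for $\beta<1$, and [2, Prop. 2] for $\beta=1$, it satisfies

$$
e^{\mathcal G}_\beta\le\frac{2B}{\beta}\left(4\sqrt{\frac{(2N+1)\ln(N+1)}{3N(N+1)}}+\sqrt{\frac{2\ln(2/\delta)}{N}}\right)\tag{4}
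$$

with probability at least $1-\delta$. Our main result is (4) without its first term.

**Proposition 1:** For every fading distribution, all $M,N\ge1$, and all $\beta,\delta\in(0,1]$, with probability at least $1-\delta$,

$$
e^{\mathcal G}_\beta\le\frac{2B}{\beta}\sqrt{\frac{2\ln(2/\delta)}{N}}.\tag{5}
$$

*Proof:* Given in Appendix A. ∎

The idea is as follows. The CVaR rate is a weighted sum of the layer rates, with weights determined by the CDF of the gain, so a large gap requires an inaccurate empirical CDF. Represent a dataset as a point of $[0,1]^N$, and lengthen each side of this cube by $\epsilon$. The cube's volume grows to at most $e^{N\epsilon}$. The volume of the datasets that overestimate the CDF by more than $\epsilon$ grows by a factor of at least $e^{N\epsilon+N\epsilon^2/2}$. Their original volume was therefore at most $e^{-N\epsilon^2/2}$.

## IV. Optimal Dependence on the Fraction $\beta$

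The results of this section are not needed for (4) or (5). The CVaR rate depends only on CDF values below $\beta$. Restricting the volume comparison to this range gives a better bound.

**Proposition 2:** In the setting of Proposition 1, with probability at least $1-\delta$,

$$
e^{\mathcal G}_\beta\le2B\sqrt{\frac{2\ln(2/\delta)}{N\beta}}.\tag{6}
$$

*Proof:* Given in Appendix C. ∎

Thus $N\ge8B^2\ln(2/\delta)/(\beta\Delta^2)$ samples suffice for a gap of at most $\Delta$. This requirement grows as $\beta^{-1}$, whereas the one obtained from (4) grows at least as $\beta^{-2}$. The next result shows that the order of (6) cannot be improved in general.

**Proposition 3:** Let $M=1$, $\beta\in(0,1]$, and $\delta\in(0,1/4)$. For every rule that maps $N$ samples to an allocation, there is a gain distribution on $[0,S]$ under which, with probability at least $\delta$, the rule's optimality gap is at least

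$$
\frac B2\min\left\{\frac12,\sqrt{\frac{\ln(1/(4\delta))}{8N\beta}}\right\}.\tag{7}
$$

*Proof:* Given in Appendix D. ∎

## V. Conclusion

The optimality-gap bound of [2] follows from a closed form for the CVaR rate and a comparison of two volumes. The same tools give a gap of order $B\sqrt{\ln(2/\delta)/(N\beta)}$, which is optimal in the worst case. Like (4), these guarantees concern the exact empirical maximizer. They do not address the optimization error of the mirror-descent scheme of [2], or the gain from meta-learning.

## Appendix

### A. Proof of Proposition 1

Define $F(t)\triangleq\Pr[\mathrm g<t]$ and $F^{\mathcal G}(t)\triangleq\frac1N\sum_{i=1}^N\mathbf 1_{g_i<t}$, and put $\epsilon\triangleq\sqrt{2\ln(2/\delta)/N}$.

*1) Reduction to the CDF:* Fix an allocation and write $\mathrm R=R(\boldsymbol s,\boldsymbol\lambda,\mathrm g)$. Since $(r-\mathrm R)^+=\int_0^r\mathbf 1_{\mathrm R\le y}\,dy$, the expression maximized in (3) is

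$$
\int_0^r\left(1-\beta^{-1}\Pr[\mathrm R\le y]\right)dy.
$$

For $\sum_{j<m}\rho_j\le y<\sum_{j\le m}\rho_j$, we have $\mathrm R\le y$ exactly when $\mathrm g<t_m$. The integrand is non-increasing, and it is non-positive for $y\ge\sum_j\rho_j$. The best $r$ therefore collects exactly its positive part:

$$
R_\beta(\boldsymbol s,\boldsymbol\lambda)=\sum_{m=1}^M\rho_m\left(1-\frac{F(t_m)}\beta\right)^+.\tag{8}
$$

The same formula gives $R_\beta^{\mathcal G}$, with $F^{\mathcal G}$ in place of $F$.

The rate (1) is non-decreasing in $t_m$. If $\|\boldsymbol s\|_1\le S$, replacing each $t_m$ by $S$ yields a telescoping sum, so $\sum_m\rho_m\le B$. Suppose now that

$$
|F^{\mathcal G}(t)-F(t)|\le\epsilon\quad\text{for all }t\ge0.\tag{9}
$$

By (8), we then have $|R_\beta-R^{\mathcal G}_\beta|\le B\epsilon/\beta$ at both maximizers. Hence

$$
e^{\mathcal G}_\beta\le R^{\mathcal G}_\beta(\boldsymbol s^*_\beta,\boldsymbol\lambda^*_\beta)-R^{\mathcal G}_\beta(\boldsymbol s^{\mathcal G}_\beta,\boldsymbol\lambda^{\mathcal G}_\beta)+\frac{2B\epsilon}\beta\le\frac{2B\epsilon}\beta,\tag{10}
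$$

which is (5). It remains to show that (9) fails with probability at most $\delta$.

*2) Probability of failure:* We use the following volume comparison.

**Proposition 4:** Let $u_1,\ldots,u_N$ be independent and uniform on $[0,1]$, let $b_1\le\cdots\le b_N\le1$, and let $\eta>0$. Then

$$
\Pr\left[u_{[k]}<b_k\text{ for some }k\right]\le(1+\eta)^N\max_{k:\,b_k>0}\left(\frac{b_k}{b_k+\eta}\right)^k,\tag{11}
$$

where an empty maximum is zero.

*Proof:* Given in Appendix B. ∎

Generate the dataset from such uniform variables as $g_i=\max\{t\ge0:F(t)\le u_i\}$. The maximum exists for $u_i<1$ because $F$ is left-continuous, starts at $0$, and tends to $1$. Then $g_i<t$ if and only if $u_i<F(t)$. Thus $g_i$ has the required distribution, and $NF^{\mathcal G}(t)$ counts the $u_i$ below $F(t)$.

Put $b_k=k/N-\epsilon$ and $v_i=1-u_i$. Condition (9) can fail in two ways:

- If $F^{\mathcal G}(t)>F(t)+\epsilon$, then $u_{[k]}<F(t)<b_k$ for $k=NF^{\mathcal G}(t)\ge1$.
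- If $F^{\mathcal G}(t)<F(t)-\epsilon$, then $v_{[k]}\le1-F(t)<b_k$ for $k=N(1-F^{\mathcal G}(t))\ge1$.

The $v_i$ are also independent and uniform, so (11) applies to both cases. Take $\eta=\epsilon$. For $b_k>0$, the inequality $\ln(1-x)\le-x-x^2/2$ on $[0,1)$ gives

$$
\left(\frac{b_k}{b_k+\epsilon}\right)^k=\left(1-\frac{N\epsilon}k\right)^k\le\exp\left(-N\epsilon-\frac{N^2\epsilon^2}{2k}\right)\le e^{-N\epsilon-N\epsilon^2/2}.\tag{12}
$$

Since $(1+\epsilon)^N\le e^{N\epsilon}$, each kind of failure has probability at most $e^{-N\epsilon^2/2}=\delta/2$. ∎

### B. Proof of Proposition 4

For each $k$ with $b_k>0$, let $\mathcal A_k$ be the set of vectors $\boldsymbol u\in\mathbb R^N$ for which $k$ is the *largest* index satisfying $u_{[k]}<b_k$. These sets are disjoint, and within $[0,1]^N$ their union is the event in (11).

Because the $b_j$ are non-decreasing, a vector belongs to $\mathcal A_k$ exactly when $k$ of its coordinates lie below $b_k$ and the others, in increasing order, are at least $b_{k+1},\ldots,b_N$. Within the cube $[-x,1]^N$, for $x\ge0$, the $k$ small coordinates thus range freely over $[-x,b_k)$. The others lie in $[b_k,1]$, under constraints that do not involve $x$. Consequently,

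$$
\operatorname{vol}\left(\mathcal A_k\cap[-x,1]^N\right)=c_k(b_k+x)^k
$$

for some $c_k\ge0$ independent of $x$.

Taking $x=0$ shows that the probability in (11) equals $\sum_kc_kb_k^k$. Taking $x=\eta$ and using disjointness gives $\sum_kc_k(b_k+\eta)^k\le(1+\eta)^N$. Comparing the two sums term by term proves (11). ∎

### C. Proof of Proposition 2

Now put $\epsilon\triangleq\sqrt{2\beta\ln(2/\delta)/N}$ and $a\triangleq\epsilon/\beta$, so that (6) reads $e^{\mathcal G}_\beta\le2Ba$. By (8) the gap is at most $B$, so we may assume $a<1$.

Since $(1-x/\beta)^+=1-\min\{x,\beta\}/\beta$, inequality (10) holds as soon as

$$
D(t)\triangleq\min\{F^{\mathcal G}(t),\beta\}-\min\{F(t),\beta\}
$$

satisfies $|D(t)|\le\epsilon$ for all $t$. We show that each direction fails with probability at most $e^{-N\epsilon^2/(2\beta)}=\delta/2$, using the variables $u_i$ and $v_i$ of Appendix A.

*1) $D(t)>\epsilon$ for some $t$:* Put $x_k=\min\{k/N,\beta\}$ and $b_k=x_k-\epsilon$. Then $u_{[k]}<F(t)<b_k$ for $k=NF^{\mathcal G}(t)$. As in (12), whenever $b_k>0$,

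$$
\left(\frac{b_k}{b_k+\epsilon}\right)^k\le\left(1-\frac\epsilon{x_k}\right)^{Nx_k}\le e^{-N\epsilon-N\epsilon^2/(2\beta)}.
$$

Proposition 4 with $\eta=\epsilon$ gives the claim.

*2) $D(t)<-\epsilon$ for some $t$:* Here $F^{\mathcal G}(t)<\beta-\epsilon$ and $F^{\mathcal G}(t)<F(t)-\epsilon$. Put $b_k=k/N-\epsilon$ if this number exceeds $1-\beta$, and $b_k=0$ otherwise. This sequence is non-decreasing, and $v_{[k]}<b_k$ for $k=N(1-F^{\mathcal G}(t))$. We apply Proposition 4 with $\eta=a/(1-a)$.

Fix $k$ with $b=b_k>0$, and let $q=1-k/N$. Then $1-b=q+\epsilon<\beta$, which implies

$$
q<\beta(1-a),\qquad b+a(1-b)\le b+\epsilon=1-q.
$$

Using $-\ln(1-a)\le a+\frac{a^2}{2(1-a)}$ and $\ln(1-x)\le-x$, we obtain

$$
\begin{aligned}
\frac1N\ln\left[(1+\eta)^N\left(\frac b{b+\eta}\right)^k\right]
&=-q\ln(1-a)+(1-q)\ln\left(1-\frac{a(1-b)}{b+a(1-b)}\right)\\
&\le qa+\frac{\beta a^2}2-a(q+\epsilon)=-\frac{\epsilon^2}{2\beta}.
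\end{aligned}
$$

This gives the claim in the second case. ∎

### D. Proof of Proposition 3

We use the standard two-point method [15, Ch. 2]. Let $a$ be the minimum in (7), and define $s_0\in(0,S)$ by $\log_2(1+s_0P)=B/2$. Under hypothesis $\pm$, the gain equals $s_0$ with probability $p_\pm=\beta(1\pm a)/2$, and equals $S$ otherwise.

By (8), the best CVaR rate with $s_1\le s_0$ is $B/2$. The best with $s_1>s_0$ is $B(1\mp a)/2$, attained at $s_1=S$. Let $E$ be the event that the rule selects $s_1>s_0$. The gap is then at least $aB/2$ on $E$ under hypothesis $+$, and on $E^c$ under hypothesis $-$.

Let $Q_\pm$ be the two laws of the dataset. We have $p_-\ge\beta/4$ and $1-p_-\ge1/2$. Bounding the Kullback–Leibler divergence of one sample by its $\chi^2$-divergence gives

$$
\mathrm{KL}(Q_+\|Q_-)\le N\frac{(p_+-p_-)^2}{p_-(1-p_-)}\le8N\beta a^2\le\ln\frac1{4\delta}.
$$

The Bretagnolle–Huber inequality [15, Lemma 2.6] states that $Q_+(E)+Q_-(E^c)\ge\frac12e^{-\mathrm{KL}(Q_+\|Q_-)}$ for any two probability measures and any event $E$. The right-hand side is at least $2\delta$, so one of the two probabilities is at least $\delta$. ∎
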